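# Convex Optimization Below the Input Noise Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

A first-order method asks an oracle for the gradient of a convex function at a point of its choice. We study what happens when that point is corrupted on its way to the oracle, so that the gradient is evaluated at a randomly perturbed location which the method never sees. For $L$-Lipschitz functions and noise of scale $\sigma$, existing guarantees stop at an error of order $L\sigma$, however many queries are made.

We determine the query complexity below this floor in every fixed dimension $d$. Up to logarithmic factors, accuracy $\epsilon$ costs $(L\sigma/\epsilon)^{\max\{d,2\}}$ queries under Gaussian noise. For $d\ge2$ the same rate holds for every known noise law with a bounded density and exponential tails, and revealing the perturbed points would not improve it. Function values are strictly weaker than gradients: under Gaussian noise they require $(L\sigma/\epsilon)^{d+2}$ queries.

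Our algorithm simulates the noise and matches the simulated points to the observed gradients by optimal transport. Its analysis rests on a sup-norm stability bound for convex potentials that needs neither smoothness nor strong convexity. The same bound gives the optimal uniform convergence rate, up to logarithms, of empirical Brenier potentials for arbitrary bounded targets in dimension $d\ge 2$.

## 1 Introduction

The oracle theory of convex optimization (Nemirovski and Yudin, 1983) allows the answer to a query to be noisy, but assumes that the query itself arrives intact. This fails when an actuator does not reach the requested setting, when parameters are written to analog hardware, or when a model is sent to a worker over a noisy channel. In each case we request a point $w$ and receive
$$G\in\partial f(X),\qquad X=w+U,$$
where $U$ is random and $X$ is not observed. Statisticians call this a Berkson error (Berkson, 1950).

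Errors of this kind in stochastic approximation go back at least to Dupač and Král (1972). There are two standard ways to analyze them. One treats $G$ as an inexact subgradient at $w$ (Devolder et al., 2014). The other treats it as an unbiased gradient of the smoothed function $\mathbb E f(\cdot+U)$ (Duchi et al., 2012). Both leave an error of order $L\,\mathbb E\|U\|$ that does not decrease with the number of queries. Work on robust design and on Bayesian optimization with uncertain inputs takes the smoothed function as its objective (Beyer and Sendhoff, 2007; Oliveira et al., 2019). Berkson regression does recover the original function, by deconvolution, but at logarithmic rates when the noise is Gaussian (Delaigle et al., 2006). Ramdas et al. (2014) obtained minimax rates for adaptive queries under uniform Berkson noise, for a one-dimensional threshold with a locally antisymmetric regression function.

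This leaves a basic question. Can a general convex function be minimized beyond the noise floor, and how many queries does it take? We know of no earlier upper bound for this problem. We answer the question up to logarithmic factors.

### 1.1 Setup

**Convex Minimization.** Let $K\subset\mathbb R^d$ be a known compact convex set with nonempty interior and diameter $R$. The unknown function $f:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz in the Euclidean norm $\|\cdot\|$. Nothing else is assumed about it. A point $\hat x\in K$ is *$\epsilon$-optimal* if $f(\hat x)\le\min_K f+\epsilon$.

**Berkson Error Model.** Each query proceeds as follows.

1. The learner chooses $w\in\mathbb R^d$, possibly at random and using earlier responses.
2. The oracle draws a fresh $U\sim P$ and sets $X=w+U$.
3. The learner receives an arbitrary subgradient $G\in\partial f(X)$. It sees neither $X$ nor $f(X)$.

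**Noise Class.** The upper bounds use the following two conditions, with $\sigma$ known.

- **(T).** $P(\|U\|_\infty>t\sigma)\le 2d\,e^{-t}$ for all $t>0$.
- **(S).** The learner can draw its own samples from $P$.

The main lower bound uses a third.

- **(D).** $P$ has a density bounded by $A\sigma^{-d}$.

The Gaussian law $N(0,\sigma^2I)$, the uniform law on $[-\sigma,\sigma]^d$ and the product Laplace law of scale $\sigma$ all satisfy (T) and (D).

**Query Complexity.** Let $\mathcal N(\epsilon)$ be the least $n$ such that some strategy with $n$ queries returns an $\epsilon$-optimal point with probability at least $3/4$, for every $f$ and every choice of subgradients.

**Notation.** We write $q=\max\{d,2\}$. The letters $c,C$ denote positive constants that may change from line to line and depend only on $d$, unless we say otherwise. The floor $\lfloor X\rfloor$ is taken coordinatewise. A vector $g$ is an *$\epsilon$-subgradient* at $x$ if
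$$f(y)\ge f(x)+\langle g,y-x\rangle-\epsilon\qquad\text{for all }y\in\mathbb R^d .$$

## 2 Main Result and Comparisons

**Theorem 1.** *Suppose that $d\ge2$ and (T), (S), (D) hold, or that $d=1$ and the noise is Gaussian. Then for $0<\epsilon\le L\min\{\sigma,R/8\}$,*
$$c\Big(\frac{L\sigma}{\epsilon}\Big)^{q}\ \le\ \mathcal N(\epsilon)\ \le\ C\Big(\frac{L\sigma}{\epsilon}\Big)^{q}\log^{3q+4}\frac{2L(R+\sigma)}{\epsilon},$$
*where $c$ may also depend on $A$.*

In other words, the best error after $n$ queries is $L\sigma\,n^{-1/q}$ up to logarithms. The size of the domain enters only through the logarithm.

**Small Noise.** A subgradient at $X$ is a $2L\|U\|$-subgradient at $w$. Under Gaussian noise, a cutting plane method can therefore ignore the perturbation as long as $\epsilon$ exceeds roughly $L\sigma\sqrt d$. It then needs $O(d\log(LR/\epsilon))$ queries, as with an exact oracle. This is the regime that earlier analyses cover.

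**Large Noise.** In fixed dimension, Theorem 1 says that any accuracy below the floor is reachable at polynomial cost. In high dimension the floor is a real barrier. By Theorem 2 below, accuracy $L\sigma\sqrt d/28$ already requires $2^{d-1}$ queries when $R\ge\sigma\sqrt d$.

**The Shape of the Noise.** Deconvolution is sensitive to the Fourier transform of the noise, which decays very fast in the Gaussian case and has zeros in the uniform case. Here, for $d\ge 2$, the two laws give the same exponent. That exponent is simply the cost of waiting until a perturbed query lands within $\epsilon/L$ of a given point. The content of the upper bound is that not knowing *which* query landed there costs only logarithmic factors.

**Values and Gradients.** With exact queries in fixed dimension, values and gradients both give complexity logarithmic in $1/\epsilon$. Gaussian input noise separates them polynomially, since values alone require $(L\sigma/\epsilon)^{d+2}$ queries.

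**Optimal Transport.** Recovering a monotone map from the laws of its input and output is known as uncoupled regression (Rigollet and Weed, 2019). Slawski and Sen (2024) connected its multivariate form to optimal transport, and we use the same connection.

The available estimates do not suffice for our purpose. The rates of Hütter and Rigollet (2021) for transport maps are in $L^2$ and assume a smooth, strongly convex potential. The stability bounds of Delalande and Mérigot (2023) allow arbitrary bounded targets, but are also in $L^2$. Optimization needs control at a single point. For Lipschitz functions, even an $L^2$ error of $n^{-1/d}$ guarantees a uniform error of only $n^{-2/(d(d+2))}$. We prove a uniform bound directly, and Corollary 5 records the resulting rate $n^{-1/q}$ for potentials.

### 2.1 Why Matching Helps

This subsection is intuition only. When $d=1$ the derivative of $f$ is monotone. The rank of a response among all responses therefore reveals the rank of its hidden location, and the quantiles of the noise turn ranks into positions. In higher dimensions, optimal transport plays the role of sorting.

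The matching may send a gradient far from its true location, for instance along a direction in which $f$ is flat. We do not try to prevent this. We show that the gradient remains an approximate subgradient at the place where it is sent.

The only regularity available is that the Laplacian of $f$ is nonnegative and is the divergence of a bounded field. Hence $\int h\,\Delta f\le L\int\|\nabla h\|$ for every compactly supported $h\ge0$. We apply a discrete form of this inequality with $h$ built from an exponential of the estimation error.

### 2.2 Paper Roadmap

Theorem 1 follows from the next two results. Section 3 proves the first.

**Theorem 2 (Lower Bounds).** *Let $\epsilon\le LR/8$. Suppose that a strategy with $n$ queries finds an $\epsilon$-optimal point with probability at least $3/4$ for every $f$.*

1. *Under (D), $n\ge (c/A)(L\sigma/\epsilon)^d$, even if $X$ and $f(X)$ are revealed. For Gaussian noise,*
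$$n\ge\frac12\Big(\frac{L\sigma\sqrt d}{14\,\epsilon}\Big)^d .$$
2. *For Gaussian noise, $n\ge (L\sigma/4\epsilon)^2$, even if $f(X)$ is revealed.*
3. *For Gaussian noise and $\epsilon\le L\sigma/4$, if the oracle returns $f(X)$ in place of $G$, then $n\ge c(L\sigma/\epsilon)^{d+2}$.*

Section 4 proves the second, with routine calculations placed in the Appendix.

**Theorem 3 (Upper Bounds).** *Assume (T) and (S). Let $\epsilon>0$, $\delta\in(0,1/2]$ and $\kappa=2+L\sigma/\epsilon$.*

1. *Given any $x_0\in\mathbb R^d$, the algorithm MATCHGRAD makes at most $C\kappa^q\log^{3q+3}(\kappa/\delta)$ non-adaptive queries. It returns a vector of norm at most $L$ which, with probability at least $1-\delta$, is an $\epsilon$-subgradient at $x_0$.*
2. *Let $\epsilon\le LR$ and $T=\lceil 3d\log(2LR/\epsilon)\rceil$. The algorithm CUTMATCH makes at most $CT\kappa^q\log^{3q+3}(T\kappa/\delta)$ queries in $T$ rounds. It returns an $\epsilon$-optimal point with probability at least $1-\delta$.*

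## 3 Lower Bounds

We use the two-point method (Tsybakov, 2009). Suppose that no point is $\epsilon$-optimal for both $f_+$ and $f_-$. Then the transcripts of a successful strategy under these two functions have total variation distance at least $1/2$. By Pinsker's inequality, their Kullback–Leibler divergence is also at least $1/2$. By the chain rule, that divergence is at most $n$ times the largest divergence of a single response.

Dividing $f$ and $\epsilon$ by $L$, we may take $L=1$. After a translation, $K$ contains the segment $[-av,av]$, where $v$ is a unit vector and $a=4\epsilon$.

**Proof of Theorem 2, part 1.** Define
$$f_\pm(x)=\max\Big\{\|x\|-a,\ \tfrac13\|x\mp av\|\Big\}. \tag{1}$$
These functions are convex and 1-Lipschitz, with minimum value $0$ at $\pm av$. Their sum is everywhere at least $2a/3>2\epsilon$, so no point is $\epsilon$-optimal for both.

Outside the ball $\mathbb B=\{\|x\|\le2a\}$ both functions equal $\|x\|-a$. Run the strategy on both with the same randomness. The two runs agree until some $X$ falls in $\mathbb B$, so
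$$\tfrac12\le nA\sigma^{-d}\,\mathrm{vol}(\mathbb B).$$
This proves the first claim. For the second, use $A=(2\pi)^{-d/2}$, the bound $\mathrm{vol}(\mathbb B)\le(2\pi e/d)^{d/2}(8\epsilon)^d$, and $8\sqrt e<14$. ∎

**Proof of Theorem 2, part 2.** Use instead the functions $\|x\mp2\epsilon v\|$, whose sum is at least $4\epsilon$. The value and the gradient are a fixed function of $w+U\mp2\epsilon v$. By data processing, one response has divergence at most $(4\epsilon)^2/(2\sigma^2)$. Hence $n\ge\sigma^2/(16\epsilon^2)$. ∎

**Proof of Theorem 2, part 3.** Return to the pair (1), and rescale so that $\sigma=1$ and $a\le1$. Let $\Theta(x)=-x$ on $\mathbb B$ and $\Theta(x)=x$ elsewhere. This map preserves Lebesgue measure, and $f_-=f_+\circ\Theta$.

The two possible responses are $f_+(X)$ and $f_+(\Theta(X))$, so it suffices to bound the divergence between $X$ and $\Theta(X)$. Let $\phi_w$ be the density of $N(w,I)$. Since $\log(\phi_w(x)/\phi_w(-x))=2\langle w,x\rangle$, that divergence equals
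$$\int_{\mathbb B}\big(\phi_w(x)-\phi_w(-x)\big)\langle w,x\rangle\,dx\ \le\ 8a^2\,\mathrm{vol}(\mathbb B)\,\|w\|\sup_{\|x\|\le2}\|\nabla\phi_w(x)\|\ \le\ Ca^{d+2},$$
uniformly in $w$. ∎

**Remark.** Part 3 is tight for unconstrained minimization when a global minimizer is known to lie within $\sigma$ of the origin. Query $w_i\sim N(0,\sigma^2I)$. Then $2w_i=X_i+\xi_i$, where $\xi_i=w_i-U_i$ is a centered Gaussian independent of $X_i$. Output the average of $2w_i$ over the $\ell=\lceil C(L\sigma/\epsilon)^2\rceil$ queries with the smallest values.

If $n\ge C\ell(L\sigma/\epsilon)^d$, then with probability at least $7/8$ at least $\ell$ of the $X_i$ lie within $\epsilon/(2L)$ of the minimizer. By convexity, the selected $X_i$ then have an $\epsilon/2$-optimal average. With probability at least $7/8$, the selected $\xi_i$ have an average of norm at most $\epsilon/(2L)$.

## 4 Upper Bounds

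We first prove a deterministic stability lemma. We then use it to compute one approximate subgradient, and finally place that routine inside a cutting plane method.

Let $s=2^J$ with $J\ge1$, and let $m\ge1$ be an integer. Define a box and a weight on $\mathbb Z^d$ by
$$\Lambda=\{-ms,\dots,ms-1\}^d,\qquad k(x)=s^{-d}\exp(-\|x\|_1/s).$$
Write $k(Q)=\sum_{x\in Q}k(x)$. Summing geometric series gives
$$k(\mathbb Z^d)\le3^d,\qquad k(\{x:\|x\|_\infty\ge ts\})\le Ce^{-t}\quad(t\ge0). \tag{2}$$
For $0\le j\le J$, a *cube of level $j$* is a set $2^jz+\{0,\dots,2^j-1\}^d$ with $z\in\mathbb Z^d$. The cubes of each level that lie in $\Lambda$ partition it. On any such cube, $k$ varies by a factor of at most $e^d$.

The lemma says that two convex functions are uniformly close if they have the same gradients on two evenly spread sets of points.

**Lemma 4 (Stability).** *For every $B\ge1$ there are $c_0,C_0>0$, depending only on $d$ and $B$, with the following property. Let $f,\tilde f$ be convex and 1-Lipschitz on $\mathbb R^d$. Let $\pi$ be a finite measure on triples $(X,\tilde X,G)$ with*
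$$G\in\partial f(X)\cap\partial\tilde f(\tilde X).$$
*Let $\mu$ and $\tilde\mu$ be the images of $\pi$ under $\lfloor X\rfloor$ and $\lfloor\tilde X\rfloor$. Suppose that:*

- *(a) $\mu(x)$ and $\tilde\mu(x)$ lie in $[k(x)/B,\ Bk(x)]$ for every $x\in\Lambda$;*
- *(b) $|\mu(Q)-\tilde\mu(Q)|\le\eta_j\,k(Q)$ for every cube $Q\subset\Lambda$ of level $j$, where $\sum_{j=0}^J2^j\eta_j\le c_0$;*
- *(c) $\mu(\Lambda^c)\le\beta$ and $\tilde\mu(\Lambda^c)\le\beta$.*

*Then there is a number $t_0$ such that*
$$|\tilde f(x)-f(x)-t_0|\le C_0\log\frac{C_0}{k(x)}\qquad\text{for all }x\in\Lambda\text{ with }k(x)\ge C_0s\beta .$$

The proof draws on three known ideas. Testing against a nonlinear function of the unknown comes from elliptic regularity theory (Moser, 1960). The dyadic decomposition comes from optimal matching (Ajtai et al., 1984). Integrated bounds on the local oscillation of a convex function's gradient appear in Carlier et al. (2024).

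**Proof of Lemma 4.** Constants in this proof depend on $d$ and $B$. Let $t_0$ be a median of $\tilde f-f$ on $\Lambda$ under the weight $k$, and put $u=\tilde f-f-t_0$.

*Step 1: second differences control linearization errors.* Let $b=2d+1$, let $e_1,\dots,e_d$ be the standard basis, and define
$$\Delta f(x)=\sum_{l=1}^d\big(f(x+be_l)+f(x-be_l)-2f(x)\big)\ \in\ [0,2db].$$
Let $G\in\partial f(X)$ and $x=\lfloor X\rfloor$. Let $z$ be $x$ or one of its $2d$ lattice neighbors. We claim that
$$f(z)-f(X)-\langle G,z-X\rangle\le2\Delta f(x). \tag{3}$$

By the subgradient inequality at the point $2X-z$, the left side is at most $f(z)+f(2X-z)-2f(X)$. Neither this expression nor $\Delta f$ changes when an affine function is subtracted from $f$. We may thus assume $f\ge0$ and $f(x)=0$.

On the $\ell_1$ ball of radius $b$ around $x$, the function $f$ is largest at a vertex, so it is at most $\Delta f(x)$ there. Both $z$ and $2X-z$ lie in this ball, which proves (3). The same inequality holds for $\tilde f$.

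*Step 2: a shared gradient orders the errors.* Take a triple $(X,\tilde X,G)$, and put $x=\lfloor X\rfloor$ and $\tilde x=\lfloor\tilde X\rfloor$. Consider the affine minorants
$$\ell(y)=f(X)+\langle G,y-X\rangle\le f(y),\qquad \tilde\ell(y)=\tilde f(\tilde X)+\langle G,y-\tilde X\rangle\le\tilde f(y).$$
They have the same slope, so $\tilde\ell-\ell$ is a constant. By (3), for $z$ as in Step 1,
$$\tilde f(\tilde x)-f(\tilde x)-2\Delta\tilde f(\tilde x)\ \le\ \tilde\ell-\ell\ \le\ \tilde f(z)-f(z)+2\Delta f(x).$$
That is,
$$u(\tilde x)-2\Delta\tilde f(\tilde x)\le u(z)+2\Delta f(x). \tag{4}$$

*Step 3: an exponential test function.* Let $\tau\ge4db$ be a constant to be chosen, and let $M\ge1$ be arbitrary. Put
$$\Phi(t)=\min\{e^{t/\tau},M\},\qquad h=\Phi\circ u .$$
Then $1$ is a $k$-weighted median of $h$ on $\Lambda$. Write $y\sim x$ for neighbors within $\Lambda$, and let $h^-(x)$ be the minimum of $h$ over $x$ and these neighbors. Define
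$$S=\sum_{x\in\Lambda}k(x)h(x),\qquad V=\sum_{x\in\Lambda}\sum_{y\sim x}k(x)\,|h(x)-h(y)|.$$

The function $\Phi$ is nondecreasing, and for $0\le\theta\le\tau$ it satisfies
$$\Phi(t-\theta)\ge(1-\theta/\tau)\Phi(t),\qquad \Phi(t+\theta)\le(1+2\theta/\tau)\Phi(t).$$
When $x\in\Lambda$, apply $\Phi$ to (4), with $z$ attaining $h^-(x)$. When $x\notin\Lambda$, bound $\Phi$ of the left side of (4) by $M$. Integrate against $\pi$, and discard the nonnegative terms on the left that have $\tilde x\notin\Lambda$. This gives
$$\sum_\Lambda\tilde\mu\,h\Big(1-\frac{2\Delta\tilde f}\tau\Big)\le\sum_\Lambda\mu\,h^-\Big(1+\frac{4\Delta f}\tau\Big)+\beta M .$$
Rearranging, and using $h^-\le h$ and (a), we obtain
$$\sum_\Lambda\mu\,(h-h^-)\ \le\ \sum_\Lambda(\mu-\tilde\mu)h+\frac{4B}\tau\sum_\Lambda kh\,(\Delta f+\Delta\tilde f)+\beta M. \tag{5}$$

*Step 4: absorbing the right side.* We have
$$h(x)-h^-(x)\ge\frac1{2d}\sum_{y\sim x}(h(x)-h(y))_+ .$$
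Neighboring weights differ by a factor of at most $e$. By (a), the left side of (5) is therefore at least $V/(8dB)$.

Let $F=kh$ on $\Lambda$ and $F=0$ elsewhere. Appendix A proves three lattice inequalities, none of which uses convexity:
$$\sum_\Lambda k\,|h-1|\le2sV, \tag{6}$$
$$\sum_\Lambda(\mu-\tilde\mu)h\le Cc_0V+\beta, \tag{7}$$
$$\sum_{x\in\mathbb Z^d}\sum_{l=1}^d|F(x+e_l)-F(x)|\le C(V+S/s). \tag{8}$$

Since $F$ has finite support, summation by parts gives
$$\sum_xF(x)\Delta f(x)=-\sum_{x,l}\big(F(x+be_l)-F(x)\big)\big(f(x+be_l)-f(x)\big).$$
The last factor is at most $b$ in absolute value. By (8), the sum is at most $Cb^2(V+S/s)$. The same holds for $\tilde f$. Inequality (5) now becomes
$$\frac V{8dB}\le Cc_0V+\frac C\tau\Big(V+\frac Ss\Big)+2\beta M .$$

Take $c_0$ small and $\tau$ large, so that the terms in $V$ on the right can be absorbed on the left. Then $sV\le CS/\tau+Cs\beta M$. By (2) and (6), we also have $S\le3^d+2sV$. Enlarging $\tau$ once more yields
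$$S\le C_*(1+s\beta M). \tag{9}$$
The constants $c_0$, $\tau$ and $C_*\ge1$ do not depend on $M$.

*Step 5: from the average to a point.* Let $x\in\Lambda$ satisfy $k(x)\ge2C_*s\beta$, and choose $M=4C_*/k(x)\ge 1$. By (9),
$$k(x)h(x)\le S\le3C_*<k(x)M .$$
So $h(x)<M$, which means $u(x)<\tau\log(4C_*/k(x))$. The hypotheses are symmetric in $f$ and $\tilde f$, and $0$ is also a median of $-u$. The same bound therefore holds for $-u(x)$. Take $C_0=\max\{\tau,4C_*\}$. ∎

We now turn the lemma into an algorithm. Repeating the single query $x_0$ would leave the tails of the noise sparsely sampled, and (a) could fail there. We therefore query a wide grid evenly and make the *weights* of the samples decay. The sampling is then dense wherever the weight matters.

**Algorithm MATCHGRAD.** The inputs are a point $x_0$, a resolution $s=2^J\ge2$ and a confidence level $\delta$. For a sufficiently large constant $C_1$, set
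$$m=\lceil C_1\log s\rceil,\qquad \Gamma=\sum_{j=0}^J2^{j(1-d/2)},\qquad \lambda=\log\frac{16|\Lambda|}\delta,\qquad N=\lceil C_1\lambda\Gamma^2\rceil .$$
Let $\Lambda^+=\{-(m+1)s,\dots,(m+1)s-1\}^d$, and set
$$n=N|\Lambda^+|,\qquad r=\frac\sigma s\log\frac{8dn}\delta .$$
Use coordinates with origin $x_0$ and unit of length $r$. Divide $f$ by $Lr$, so that it is 1-Lipschitz in these coordinates.

1. Query every point of $\Lambda^+$ exactly $N$ times. Call the queries $w_1,\dots,w_n$ and the responses $G_1,\dots,G_n$. Give query $i$ the weight $p_i=k(w_i)/N$.
2. Simulate fresh noise vectors $\tilde U_j$, and put $\tilde X_j=w_j+\tilde U_j$.
3. Find a matrix $\pi\ge0$, with row sums $p$ and column sums $p$, that maximizes $\sum_{i,j}\pi_{ij}\langle G_i,\tilde X_j\rangle$.
4. Let $I$ be the set of $i$ such that $\pi_{ij}>0$ for some $j$ with $\lfloor\tilde X_j\rfloor=0$. Return $G_i$, in the original units, for an $i\in I$ with the smallest $\|w_i\|_\infty$. If $I$ is empty, return $G_1$.

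Step 3 is a transportation linear program with $n^2$ variables.

**Proof of Theorem 3, part 1.** By linear programming duality there are numbers $\psi_i,\chi_j$ with $\psi_i+\chi_j\ge\langle G_i,\tilde X_j\rangle$, with equality whenever $\pi_{ij}>0$. Define
$$\tilde f(x)=\max_i\big(\langle G_i,x\rangle-\psi_i\big).$$
This function is convex and 1-Lipschitz. If $\pi_{ij}>0$, the index $i$ attains the maximum at $\tilde X_j$, so $G_i\in\partial\tilde f(\tilde X_j)$.

Let $X_i$ be the hidden location of query $i$, and put mass $\pi_{ij}$ on the triple $(X_i,\tilde X_j,G_i)$. The two image measures are
$$\mu=\sum_ip_i\,\delta_{\lfloor X_i\rfloor},\qquad \tilde\mu=\sum_jp_j\,\delta_{\lfloor\tilde X_j\rfloor}.$$
They have the same distribution, which does not depend on $f$. Appendix B shows that the following hold with probability at least $1-\delta$:

- all $2n$ noise vectors have sup norm at most $s$;
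- conditions (a), (b), (c) hold with $B=2e^d$ and $\beta=Ce^{-m}$.

We work on this event. By (a),
$$\sum_{i\in I}p_i\ge\tilde\mu(0)\ge s^{-d}/B .$$
In particular $I$ is nonempty. Comparing with the tail bound in (2), the selected index $i$ satisfies $\|w_i\|_\infty\le Cs\log s$. The point $x=\lfloor X_i\rfloor$ therefore satisfies
$$\|x\|_\infty\le Cs\log s,\qquad k(x)\ge s^{-C},$$
with constants that do not depend on $C_1$. If $C_1$ is large, both $x$ and $0$ lie in $\Lambda$ and have weight at least $C_0s\beta$.

Let $j$ satisfy $\pi_{ij}>0$ and $\lfloor\tilde X_j\rfloor=0$. The function $\tilde f-f$ is 2-Lipschitz, so Lemma 4 at $x$ and at $0$ gives
$$(\tilde f-f)(X_i)-(\tilde f-f)(\tilde X_j)\le C\log s .$$
Since $G_i\in\partial\tilde f(\tilde X_j)$, we have $\langle G_i,X_i-\tilde X_j\rangle\le\tilde f(X_i)-\tilde f(\tilde X_j)$. Consequently,
$$f(\tilde X_j)-f(X_i)-\langle G_i,\tilde X_j-X_i\rangle\le C\log s .$$
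Replacing $\tilde X_j$ by $0$ changes the left side by at most $2\sqrt d$. Hence, for every $y\in\mathbb R^d$,
$$f(y)\ge f(X_i)+\langle G_i,y-X_i\rangle\ge f(0)+\langle G_i,y\rangle-C\log s .$$
The error does not grow with $\|y\|$, because $G_i$ is an exact subgradient somewhere.

In the original units, the error is
$$CLr\log s\le CL\sigma\log^2(s/\delta)/s .$$
This is at most $\epsilon$ for some power of two $s\le C\kappa\log^2(\kappa/\delta)$. Finally, $\Gamma$ is $O(\sqrt s)$ for $d=1$, $O(\log s)$ for $d=2$, and $O(1)$ for $d\ge3$. In every case $s^d\Gamma^2\le Cs^q\log^2s$, and so
$$n\le Cs^q\log^{d+3}(s/\delta)\le C\kappa^q\log^{3q+3}(\kappa/\delta).\qquad∎$$

The outer loop is the center of gravity method (Levin, 1965; Newman, 1965). Without function values we cannot select the best iterate. We average the iterates instead, using an accuracy certificate in the sense of Nemirovski et al. (2010).

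**Algorithm CUTMATCH.** Set $K_1=K$. For $t=1,\dots,T$:

1. Let $x_t$ be the centroid of $K_t$.
2. Obtain $g_t$ from MATCHGRAD at $x_t$, with accuracy $\epsilon/2$ and failure probability $\delta/T$. If $g_t=0$, return $x_t$.
3. Set $K_{t+1}=\{y\in K_t:\langle g_t,y-x_t\rangle\le0\}$.

Return $\hat x=\sum_t\alpha_tx_t$, where the probability vector $\alpha$ minimizes $\max_{y\in K}\sum_t\alpha_t\langle g_t,x_t-y\rangle$.

**Proof of Theorem 3, part 2.** With probability at least $1-\delta$, every $g_t$ is an $\epsilon/2$-subgradient at $x_t$. If some $g_t$ is zero, then $x_t$ is $\epsilon/2$-optimal.

Otherwise, put $\gamma=\epsilon/(2LR)$. A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960). By the choice of $T$, we get $\mathrm{vol}(K_{T+1})<\gamma^d\,\mathrm{vol}(K)$.

Fix $y\in K$. The set $(1-\gamma)y+\gamma K\subset K$ has volume $\gamma^d\,\mathrm{vol}(K)$, so it contains a point $z$ that was removed in some round $t$. For that round,
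$$\langle g_t,x_t-y\rangle<\langle g_t,z-y\rangle\le\gamma LR=\epsilon/2 .$$
Thus $\max_{y\in K}\min_t\langle g_t,x_t-y\rangle\le\epsilon/2$. By the minimax theorem, $\sum_t\alpha_t\langle g_t,x_t-y\rangle\le\epsilon/2$ for every $y\in K$. Convexity now gives
$$f(\hat x)-f(y)\le\sum_t\alpha_t\big(\langle g_t,x_t-y\rangle+\epsilon/2\big)\le\epsilon .$$
The query bound follows from part 1. ∎

Lemma 4 also applies directly to statistical optimal transport. Recall that a *Brenier potential* from $\rho$ to $\nu$ is a convex function whose gradient pushes $\rho$ forward to $\nu$ (Brenier, 1991).

**Corollary 5.** *Let $\rho$ be a probability measure on $[-1,1]^d$ with density between $1/A$ and $A$. Let $\nu$ be any probability measure on the unit ball, and let $\nu_n$ be the empirical measure of $n\ge2$ independent samples from $\nu$. Let $\varphi$ and $\varphi_n$ be the continuous Brenier potentials from $\rho$ to $\nu$ and to $\nu_n$. With probability at least $1-1/n$,*
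$$\inf_{t\in\mathbb R}\ \sup_{[-1,1]^d}|\varphi_n-\varphi-t|\le Cn^{-1/q}\log^{5/2}n .$$
*Conversely, every estimator of $\varphi$ has error at least $cn^{-1/d}$ in this sense, with probability at least $3/8$, for some $\nu$. The constants depend only on $d$ and $A$.*

The proof is in Appendix C.

## 5 Conclusion

We have determined, up to logarithmic factors, the number of gradient queries needed to minimize a Lipschitz convex function when every query point is secretly perturbed. The usual noise floor can be passed at polynomial cost in fixed dimension, and only at exponential cost in high dimension. For $d\ge2$, neither the shape of the noise nor the fact that it is hidden affects the exponent. Since MATCHGRAD produces an approximate subgradient at any prescribed point, it can be placed inside any method that tolerates such subgradients.

The result has limits. We have not optimized the logarithms or the dimension-dependent constants. Queries may fall outside $K$, by $\sigma$ times a polylogarithmic factor. We also assume that the learner can simulate the noise, and that the returned subgradient is exact at the perturbed point. Some knowledge of the noise is necessary, since an unknown mean cannot be told apart from a translation of $f$. We do not know whether the same exponent is attainable when the noise is only known to be centered. The optimal rates for smooth functions, and for oracles that have output noise as well, also remain open.

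## Appendix A. Justifying the Lattice Inequalities (6)–(8)

**Inequality (6).** This is a discrete $L^1$ Poincaré inequality for a product of exponential weights; compare Bobkov and Houdré (1997).

First let $d=1$. Bound $|h(x)-h(0)|$ by the sum of the absolute increments along the path from $0$ to $x$. An edge whose endpoint nearer to $0$ is $y$ is used by points of total weight at most
$$k(y)\sum_{i\ge1}e^{-i/s}\le sk(y).$$
So $\sum_\Lambda k\,|h-h(0)|\le sV$. If $Y,Y'$ are independent with law proportional to $k$ on $\Lambda$, the triangle inequality gives
$$k(\Lambda)\,\mathbb E|h(Y)-h(Y')|\le2sV .$$

For general $d$, the coordinates of $Y$ are independent. Pass from $Y$ to $Y'$ one coordinate at a time, and apply the one-dimensional bound with the other coordinates fixed. Step $l$ uses only the edges in direction $e_l$, so the last display holds for every $d$. A median minimizes the mean absolute deviation, so $\mathbb E|h(Y)-1|\le\mathbb E|h(Y)-h(Y')|$. This proves (6).

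**Inequality (7).** Let $h_Q$ be the unweighted average of $h$ on a cube $Q$ of level $j$. Let $V_Q$ be the part of $V$ that comes from edges inside $Q$. Repeat the preceding argument with uniform weights on $Q$, where each edge of a line is used by at most $2^j$ points. Since $k$ varies by at most $e^d$ on $Q$, this gives
$$\sum_{x\in Q}k(x)|h(x)-h_Q|\le C2^jV_Q. \tag{10}$$
The bounded variation of $k$ on $Q$ also gives, for any number $t$,
$$k(Q)\,|h_Q-t|\le e^d\sum_{x\in Q}k(x)|h(x)-t|. \tag{11}$$

Put $\zeta=\mu-\tilde\mu$, and let $Q'$ denote the parent of $Q$. Telescoping $h$ along the nested cubes gives
$$\sum_\Lambda\zeta h=\sum_{j<J}\ \sum_{Q\text{ of level }j}\zeta(Q)(h_Q-h_{Q'})+\sum_{Q\text{ of level }J}\zeta(Q)(h_Q-1)+\zeta(\Lambda).$$
We bound the three parts in turn.

- By (b), (11) and then (10) for the parent cubes, level $j<J$ contributes at most $C2^j\eta_jV$.
- By (b), (11) and (6), level $J$ contributes at most $C2^J\eta_JV$.
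- The measures $\mu$ and $\tilde\mu$ have equal total mass, so $|\zeta(\Lambda)|\le\beta$ by (c).

Summing proves (7).

**Inequality (8).** For neighbors $x,y\in\Lambda$ we have $|k(x)-k(y)|\le2k(y)/s$. Hence
$$|F(x)-F(y)|\le k(x)|h(x)-h(y)|+\frac2sk(y)h(y).$$
The edges inside $\Lambda$ therefore contribute at most $C(V+S/s)$.

An edge that leaves $\Lambda$ contributes the value of $F$ at one end of an axis-parallel line of $\Lambda$. That value is at most the average of $F$ on the line plus the total variation of $F$ along it. Each line has $2ms\ge s$ points. Summing over all lines, these edges also contribute at most $C(V+S/s)$. ∎

## Appendix B. Justifying the Sampling Claims for MATCHGRAD

We use the rescaled coordinates of the algorithm. By (T) and the choice of $r$, each of the $2n$ noise vectors has sup norm above $s$ with probability at most $\delta/(4n)$. Condition on the event that none does, which has probability at least $1-\delta/2$. The noise vectors remain independent and identically distributed. Below, $U$ has their conditional law.

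**Condition (c).** A query with $\|w_i\|_\infty<(m-1)s$ has $\lfloor X_i\rfloor\in\Lambda$ and $\lfloor\tilde X_i\rfloor\in\Lambda$. By (2), the remaining queries have total weight at most $Ce^{-m}$.

**Conditions (a) and (b).** For $x\in\Lambda$, the point $x-\lfloor U\rfloor$ always lies in $\Lambda^+$. Therefore
$$\mathbb E\mu(x)=\mathbb E\tilde\mu(x)=\mathbb E\,k(x-\lfloor U\rfloor)\in[e^{-d}k(x),\ e^dk(x)].$$

Fix a cube $Q\subset\Lambda$ of level $j$. The mass $\mu(Q)$ is a sum of independent nonnegative terms. A query that can contribute lies within sup distance $2s$ of every point of $Q$, so its weight is at most
$$p_Q=\frac{e^{2d}k(Q)}{N2^{jd}} .$$
The variance of $\mu(Q)$ is at most $p_Q\,\mathbb E\mu(Q)$. By Bernstein's inequality and $\lambda\le N$, with probability at least $1-2e^{-\lambda}$,
$$|\mu(Q)-\mathbb E\mu(Q)|\le\sqrt{2\lambda p_Q\,\mathbb E\mu(Q)}+\lambda p_Q\le C\sqrt{\lambda/N}\ 2^{-jd/2}\,k(Q). \tag{12}$$
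The same holds for $\tilde\mu$. There are at most $2|\Lambda|$ cubes, so all these bounds hold together except with probability $8|\Lambda|e^{-\lambda}=\delta/2$.

We may thus take $\eta_j=2C\sqrt{\lambda/N}\,2^{-jd/2}$, which gives
$$\sum_{j=0}^J2^j\eta_j=2C\Gamma\sqrt{\lambda/N}\le\frac{2C}{\sqrt{C_1}} .$$
For large $C_1$ this is at most $c_0$, which proves (b). Since $\Gamma\ge1$, a large $C_1$ also makes the right side of (12) at most $\frac12e^{-d}k(x)$ when $Q=\{x\}$. This proves (a) with $B=2e^d$. ∎

## Appendix C. Justifying Corollary 5

Constants here depend on $d$ and $A$. Both targets lie in the unit ball, so $\varphi$ and $\varphi_n$ are 1-Lipschitz on the cube. They extend to convex 1-Lipschitz functions on $\mathbb R^d$. We may assume that $n$ is large, since otherwise the upper bound is trivial.

**Upper bound.** We may generate the samples as $G_i=\nabla\varphi(X_i)$ with independent $X_i\sim\rho$. Define a measure on triples by drawing $i$ uniformly, and then drawing $\tilde X$ from $\rho$ conditioned on $\nabla\varphi_n(\tilde X)=G_i$. Under this measure, $X_i$ follows the empirical law of $X_1,\dots,X_n$, and $\tilde X$ follows $\rho$.

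Let $s$ be the largest power of two with $s^d\Gamma^2\le c_1n/\log n$, where $c_1$ is a small constant. Then $s\ge c(n/\log^3n)^{1/q}$. Multiply all positions by $s$, and consider the functions $s\varphi(\cdot/s)$ and $s\varphi_n(\cdot/s)$. We apply Lemma 4 with $m=1$ and $\beta=0$.

Here $\mathbb E\mu=\tilde\mu$, and $\tilde\mu(x)$ is within a constant factor of $k(x)$ on $\Lambda$. Each sample has weight $1/n$. So (12) holds for all cubes with probability at least $1-1/n$, with $N=n/s^d$ and $\lambda=C\log n$. For small $c_1$, conditions (a) and (b) follow as in Appendix B.

Lemma 4 bounds the rescaled error by $C\log s$ on $\Lambda$. The Lipschitz property extends this bound to the whole rescaled cube. In the original units, the error is at most
$$C\frac{\log s}{s}\le Cn^{-1/q}\log^{5/2}n .$$

**Lower bound.** Take the functions $f_\pm$ of (1) with $a=cn^{-1/d}$, and let $\nu_\pm$ be the image of $\rho$ under $\nabla f_\pm$. These functions are Brenier potentials for their targets. If both samples are generated from the same $X_i$, they coincide with probability at least $1-Cna^d\ge3/4$.

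The difference $f_+-f_-$ equals $-2a/3$ at $av$ and $2a/3$ at $-av$. So no function is within less than $a/3$ of both potentials, even modulo constants. Every estimator therefore has error at least $a/3$, with probability at least $3/8$, for one of the two targets. ∎
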